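# Enforcing t-Privacy for Any Program with Optimal Usability

Claude

*Autonomous unpublished manuscript*

**Abstract:** Besson, Bielova and Jensen showed how to randomise browser configurations so that no fingerprinting program identifies a user with probability above $t$. They left open how much usability this guarantee allows. We settle the question in their model: identities are equally likely, the number of users of each configuration is known, any configuration may be reported, and the tracker sees one run. For every population and every enforceable threshold, we give the optimal usability in closed form and a channel that attains it, computable in linear time from the sorted counts. For $m$ configurations in use, we describe all attainable probabilities of truthful reporting by at most $m+1$ linear inequalities within the unit cube. We also find the optimum when the tracker's posterior is bounded from both sides. This gives the least Hamming distortion for releasing a finite secret with any known prior under pointwise maximal leakage or local information privacy. Finally, we find the optimum for unboundedly many independently randomised runs.

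**Key-words:** browser fingerprinting, optimal randomisation, quantitative information flow, pointwise maximal leakage

## 1 Introduction

A web tracker can recognise a visitor whose browser configuration is rare. Users can resist by sometimes presenting another configuration, but each substitution degrades the service they receive. Besson, Bielova and Jensen [1] formalised this trade-off. A mechanism is *$t$-private* if no observation gives any identity a posterior probability above $t$. Its *usability* is the expected number of users who keep their own configuration.

Their Theorem 6 provides one channel that is $t$-private whichever program the tracker runs. They state that they do not prove it optimal. In this paper we construct an optimal channel with the same guarantee.

**Example 1.** A website has 50 visitors. They use five configurations `A`, `B`, `C`, `D`, `E`, with 26, 9, 6, 5 and 4 users. For $t=1/10$, the channel of [1] has usability $19.4$. Ours has usability $42.92$, and no channel with this guarantee does better.

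### 1.1 Known mechanisms and their usability

Suppose there are $N$ users, of whom $n_s$ have configuration $s$. The program-independent channel of [1] has usability

$$tN+\frac{1-t}{N-1}\sum_s n_s(n_s-1). \tag{1}$$

If no configuration has a large share of the population, only about a fraction $t$ of the reports are truthful. The optimum can be found numerically from a linear program of [1], whose number of variables is quadratic in the number of configurations.

The same privacy constraint later appeared in information theory as a bound on *pointwise maximal leakage* [10]. Grosse, Saeidian and Oechtering [6] found optimal mechanisms in closed form in three cases. In our terms these are two configurations, equally frequent configurations, and thresholds $t<1/(N-\min_s n_s)$. Otherwise they also use a linear program. Example 1 is in none of these cases. To our knowledge, no closed form was known for general populations and thresholds.

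### 1.2 Attacker model and assumptions

We keep the model of [1]. The tracker knows the population and the mechanism, and has a uniform prior on identities. It chooses a deterministic or probabilistic program and observes the output. Any user may report any configuration. The tracker sees one randomised run, except in Section 7.

### 1.3 Organisation of the paper

Section 2 fixes the notation. Section 3 bounds usability from above, and Section 4 constructs a channel that meets the bound. Sections 5, 6 and 7 treat individual configurations, two-sided guarantees and repeated runs. Section 8 discusses related work, and Section 9 concludes. The proofs are in the Appendix.

### 1.4 Contributions

Under the assumptions above, we obtain:

- The optimal usability of $t$-privacy against all programs, with an explicit optimal channel (Theorem 1). The formula also solves the linear program of [1] for every fixed deterministic program.
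- A description of all attainable vectors of truthful-reporting probabilities by at most $m+1$ inequalities in $[0,1]^m$ (Theorem 2). This number is sharp. The description gives the best usability that can be promised to every user.
- The optimum when every posterior must lie in $[\tau,t]$, for $0\le\tau<1/N\le t$ (Theorem 3).
- The optimum under unboundedly many independently randomised runs (Theorem 4). If $1/t$ is an integer, this stronger guarantee costs fewer than $1/t$ truthful users, whatever the population size.

## 2 Background on threshold-based privacy

Let $I$ be a set of $N$ identities and $S$ a finite set of configurations. The deterministic user channel $\mathcal U$ gives user $i$ the configuration $\sigma(i)$. A *class* is the set of users of one configuration. We number the configurations in use by $[m]=\{1,\dots,m\}$, so that the class sizes satisfy

$$n_1\ge n_2\ge\dots\ge n_m>0.$$

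Unused configurations have $n_s=0$. We write $a(T)=\sum_{s\in T}a_s$ for a vector $a$, and $x_+=\max(x,0)$.

A randomisation channel $\mathcal R$ is a row-stochastic matrix $R$ on $I\times S$. A program $\mathcal P$ is a row-stochastic matrix $P$ on $S\times O$, for a finite output set $O$. The cascade $\mathcal R\otimes\mathcal P$ has matrix $RP$.

**Definition 1** (after [1])**.** A channel with input set $I$ is *$t$-private* if $p(i\mid o)\le t$ for every identity $i$ and every output $o$ of positive probability. We call $\mathcal R$ *universally $t$-private* if $\mathcal R\otimes\mathcal P$ is $t$-private for every $\mathcal P$. Its *usability* is $\mathbb U(\mathcal R,\mathcal U)=\sum_i R[i,\sigma(i)]$.

A threshold can be enforced exactly when $t\ge1/N$ [1, Theorem 3]. We put $k=1/t$, so that $0<k\le N$. The *load* $L_y=\sum_iR[i,y]$ is the expected number of users who report $y$. The loads sum to $N$.

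The first lemma collects observations that are essentially in [1, Theorems 2 and 4].

**Lemma 1** (Reduction to classes)**.** *The channel $\mathcal R$ is universally $t$-private if and only if $R[i,y]\le tL_y$ for all $i,y$. All posteriors are at least $\tau$ under every program if and only if $R[i,y]\ge\tau L_y$ for all $i,y$. Averaging the rows within each class preserves both properties and the usability.*

We may therefore work with one row per class.

**Definition 2.** A row-stochastic matrix $Q$ on $[m]\times S$, with loads $L_y=\sum_xn_xQ[x,y]$, is *admissible* if

$$k\,Q[x,y]\le L_y\qquad\text{for all }x,y.$$

Its *profile* is the vector $d$ with $d_s=Q[s,s]$ for $s\in[m]$. Its usability is $\sum_sn_sd_s$.

All our statements about such matrices hold for positive real $n_1,\dots,n_m$, with $N=\sum_sn_s$ and any real $k\in(0,N]$.

## 3 Upper bounds on usability

Define the *cost* and the *deficit* of class $s$ by

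$$c_s=\max(k,n_s),\qquad \delta_s=c_s-n_s.$$

If class $s$ is always truthful, its configuration needs load at least $c_s$, of which at least $\delta_s$ comes from other classes.

**Lemma 2** (Necessary conditions)**.** *An admissible matrix has $L_s\ge c_sd_s$ for all $s\in[m]$. Its profile satisfies*

$$\sum_{s\in[m]}c_sd_s\le N \tag{2}$$

*and, for every $T\subseteq[m]$ with $n(T)<k$,*

$$(k-n(T))\,d(T)\le\sum_{x\notin T}n_x(1-d_x). \tag{3}$$

Inequality (2) is a knapsack constraint. Inequality (3) says that a group of fewer than $k$ users needs help from outside, even to be truthful only occasionally.

Let $j\in[m]$ be the largest index with $c_1+\dots+c_j\le N$. It exists because $c_1\le N$. We call $T_0=\{j+1,\dots,m\}$ the *pool*, and set

$$\rho=N-\sum_{s\le j}c_s,\qquad W=n(T_0)=\rho+\sum_{s\le j}\delta_s,\qquad g=(k-W)_+ . \tag{4}$$

Thus $\rho$ is the unspent load, $W$ is the size of the pool, and $g$ is the amount by which the pool falls short of $k$. Let $b=n_{j+1}$, with $b=0$ if $j=m$, and let $\nu=\min(k,n_j)$.

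If $j<m$, then $b<k$. Otherwise $c_s=n_s$ for all $s\le j+1$, contradicting the choice of $j$. In this case every pool class has cost $k$, and

$$0\le\rho<k,\qquad b\le\nu,\qquad c_j/n_j=k/\nu .$$

Finally, put

$$h=\begin{cases}\dfrac{\rho\,\nu}{k(\nu-g)}&\text{if }b>g,\\[2mm]0&\text{otherwise.}\end{cases} \tag{5}$$

We state the upper bound with weights, which Section 6 will need.

**Lemma 3** (Upper bound)**.** *Let $\omega_1\ge\dots\ge\omega_m\ge\omega_{m+1}=0$. The profile of every admissible matrix satisfies*

$$\sum_{s\in[m]}\omega_sn_sd_s\le\sum_{s\le j}\omega_sn_s+h\,(b\,\omega_{j+1}-g\,\omega_j)_+ .$$

## 4 Optimal enforcement for any program

### 4.1 Construction of the channel

If $j=m$, every class has size at least $k$, and we let $Q^*$ report truthfully.

Suppose $j<m$. The pool will cover the deficits of the first $j$ classes. Class $j+1$ will be truthful with probability $h$. If the pool is too small to hide these reports, class $j$ supplies the missing load.

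Class $x$ reports configuration $j+1$ with probability

$$v_x=\begin{cases}0&x<j,\\ gh/n_j&x=j,\\ h&x=j+1,\\ h\,(k-g-b)/(W-b)&x>j+1.\end{cases}$$

For $s\le j$ let $f_s=\delta_s(1-v_s)$, and add $\rho$ to $f_1$ if $b\le g$. This is the load that the pool sends to $s$. With $F=f_1+\dots+f_j$, define

$$Q^*[x,y]=\begin{cases}v_x&y=j+1,\\ 1-v_x&y=x\le j,\\ (1-v_x)f_y/F&y\le j<x\text{ and }F>0,\\ 0&\text{otherwise.}\end{cases} \tag{6}$$

**Lemma 4** (Well-formedness)**.** *The matrix $Q^*$ is row-stochastic. If $b>g$, its loads satisfy $L_s=c_sd_s$ for all $s\in[m]$.*

**Lemma 5** ($t$-privacy)**.** *The matrix $Q^*$ is admissible.*

Let $\mathcal R^*$ give user $i$ the row $Q^*[\sigma(i),\cdot]$. Our main result is that this channel is optimal.

**Theorem 1** (Optimal enforcement)**.** *Assume a uniform prior on identities. For every user channel $\mathcal U$ and every $t\ge1/N$, the channel $\mathcal R^*$ is universally $t$-private and has usability*

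$$\mathbb U^*=N-W+(b-g)\,h. \tag{7}$$

*No universally $t$-private channel has greater usability. Given the sorted class sizes, the vectors $v$ and $f$ that specify $\mathcal R^*$ are computed with $O(m)$ arithmetic operations.*

When $W\ge k$, formula (7) reduces to $N-W+\rho b/k$.

**Example 2.** In Example 1 we have $k=10$, $j=3$, $\rho=4$, $W=9$, $g=1$, $b=5$ and $\nu=6$. Hence $h=12/25$, and $Q^*$ is:

| | `A` | `B` | `C` | `D` | `E` |
|---|---|---|---|---|---|
| `A` (26 users) | 1 | 0 | 0 | 0 | 0 |
| `B` (9 users) | 0 | 1 | 0 | 0 | 0 |
| `C` (6 users) | 0 | 0 | 23/25 | 2/25 | 0 |
| `D`, `E` (9 users) | 0 | 1/9 | 92/225 | 12/25 | 0 |
| load | 26 | 10 | 9.2 | 4.8 | 0 |

No entry exceeds one tenth of the load of its column. The usability is $41+4h=42.92$. Inequality (2) alone would allow $43$, so (3) is needed to prove optimality.

### 4.2 Consequences

For $t\le1$, the ratio of (7) to (1) is at most $k$, because (1) is at least $N/k$. The ratio can approach $k-1$ even when every class needs protection. Take an integer $k\ge2$ and $m\ge2$ classes of size $k-1$. Then (7) equals $N(k-1)/k$, whereas (1) is at most $N/k+k$. For $t=1/100$ and large $m$, the share of truthful reports rises from about 1% to 99%.

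Privacy is preserved if more users join the population, each using any existing row of $Q^*$. No column maximum changes and no load decreases. Lower bounds on the class sizes therefore suffice for privacy.

The theorem also applies when the program is known.

**Corollary 1** (Deterministic programs)**.** *Let $\mathcal P$ be deterministic and $t\ge1/N$. The greatest usability of a channel $\mathcal R$ for which $\mathcal R\otimes\mathcal P$ is $t$-private is given by (7), with classes formed by the users whose true configurations produce the same output.*

## 5 Usability of individual configurations

Maximising total usability can force some users to switch all the time, as happens to class `E` above. We now determine all the alternatives.

**Definition 3.** A vector $d\in[0,1]^m$ is *attainable* if some admissible $Q$ has $Q[s,s]\ge d_s$ for every $s\in[m]$.

The conditions of Lemma 2 are sufficient, and only a few of the possibly exponentially many sets $T$ matter. Let $\mathcal T$ consist of $T_0$ and the sets

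$$(T_0\setminus\{x\})\cup\{y\},\qquad y\le j<x\le m,\quad\text{where }x=j+1\text{ or }y=j.$$

This family has at most $m$ members.

**Theorem 2** (Attainable profiles)**.** *A vector $d\in[0,1]^m$ is attainable if and only if it satisfies (2), and satisfies (3) for every $T\in\mathcal T$ with $n(T)<k$. If $W\ge k$, inequality (2) alone suffices. A matrix attaining $d$ can be built with one maximum-flow computation.*

Any non-negatively weighted usability can thus be optimised over $m$ variables in the unit cube, with at most $m+1$ further constraints.

**Example 3.** All $m+1$ inequalities can be needed. Take $m\ge3$ classes of size 2 and $k=2m-1$. The conditions become

$$d([m])\le\frac{2m}{2m-1},\qquad d([m])+d_x\le2\quad(x\in[m]).$$

The constant vector $2/(m+1)$ violates only the first. A vector with $d_x=1$, one other coordinate $1/(2m-1)$ and zeros elsewhere violates only the condition for $x$.

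**Corollary 2** (Equal treatment)**.** *The largest $u$ such that some universally $t$-private channel lets every user be truthful with probability at least $u$ is*

$$u^*=\min\left\{\frac{N}{c([m])},\ \frac{N-W}{N-W+(m-j)g}\right\}.$$

In Example 1, $u^*=25/33\approx0.76$. Under the channel of [1], the probabilities of a truthful report range from about $0.16$ to $0.56$.

## 6 Enforcing two-sided thresholds

A $t$-private channel may let the tracker rule some identities out. A lower threshold prevents this.

**Definition 4.** A channel $\mathcal R$ is *universally $(\tau,t)$-private* if, under every program, $\tau\le p(i\mid o)\le t$ for every identity $i$ and every output $o$ of positive probability.

**Theorem 3** (Two-sided enforcement)**.** *Assume a uniform prior on identities, and let $0\le\tau<1/N\le t$. Put $\alpha=1-\tau N$, and compute the quantities of Section 3 with $k=\alpha/(t-\tau)$ in place of $1/t$. Let*

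$$\omega_s=\Big(\alpha-\tau(n_1-n_s)\frac{c_s}{n_s}\Big)_+\quad(s\in[m]),\qquad\omega_{m+1}=0.$$

*The greatest usability of a universally $(\tau,t)$-private channel is*

$$\tau n_1N+\sum_{s\le j}\omega_sn_s+h\,(b\,\omega_{j+1}-g\,\omega_j)_+ . \tag{8}$$

*Given the sorted class sizes, an optimal channel can be specified with $O(m)$ arithmetic operations.*

For $\tau=0$ this is Theorem 1. It also explains the low usability in (1). For $1/N<t<1$, the channel of [1] is

$$Q[x,y]=\tau n_y+\alpha\,\mathbf 1[x=y],\qquad \tau=\frac{1-t}{N-1}.$$

It therefore enforces a lower threshold that $t$-privacy does not require. Here $k=1$ and $j=m$, and (8) shows that it is optimal for this stronger requirement whenever $\tau(n_1-n_m)\le\alpha$.

Since the class sizes may be real, the results also apply outside fingerprinting. Let a finite secret $X$ have prior $p$, and release it as $Y$ through a matrix $Q$. The mechanism satisfies *$\varepsilon$-pointwise maximal leakage* [10] if $Q[x,y]\le e^\varepsilon\Pr(Y=y)$ for all $x,y$. It satisfies *$\varepsilon$-local information privacy* [7, 8] if, in addition, $Q[x,y]\ge e^{-\varepsilon}\Pr(Y=y)$.

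**Corollary 3.** *Let $X$ have a known prior $p_1\ge\dots\ge p_m>0$, and let $\varepsilon>0$. Take $n_s=p_s$, $N=1$ and $t=e^\varepsilon$. The largest value of $\Pr(Y=X)$ is (7) under $\varepsilon$-pointwise maximal leakage. Under $\varepsilon$-local information privacy it is (8) with $\tau=e^{-\varepsilon}$.*

## 7 Enforcing privacy over repeated runs

Suppose the tracker can link several runs of one user, and the browser randomises afresh each time. Let $\mathcal R^{(\ell)}$ output $\ell$ independent samples from the user's row. Whatever $\ell$ adaptively chosen programs reveal is a post-processing of this channel.

**Definition 5.** A channel $\mathcal R$ is *$t$-private under repetition* if $\mathcal R^{(\ell)}$ is $t$-private for every $\ell\ge1$.

Averaging rows need not preserve this property. We therefore return to integer class sizes and one row per user.

**Theorem 4** (Repeated runs)**.** *Assume a uniform prior on identities. Let $1/N\le t\le1$, $k=1/t$ and $\kappa=\lceil k\rceil$. The greatest usability of a channel that is $t$-private under repetition is*

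$$\mathbb U^\infty=\max_{1\le r\le\min(m,\lfloor N/\kappa\rfloor)}\ \min\Big\{\sum_{s\le r}n_s,\ \ N-\sum_{s\le r}(\kappa-n_s)_+\Big\},$$

*and a deterministic channel attains it. If $k$ is an integer, then*

$$0\le\mathbb U^*-\mathbb U^\infty\le\frac{(k-1)^2}{k}.$$

*For every integer $k\ge2$, some population attains the upper bound.*

In Example 1, $\mathbb U^\infty=41$. The deterministic channel may assign different reports to users of one class, so it requires coordination between users.

## 8 Related work and Discussion

### 8.1 Optimal mechanisms for information leakage

The model, the linear program and the reduction to classes are due to Besson, Bielova and Jensen [1]. Theorem 1 keeps the hypotheses and the guarantee of their Theorem 6, and raises the usability to its maximum.

The closest later work is that of Grosse, Saeidian and Oechtering [6]. Their closed forms cover a wide class of convex utilities, in the three cases listed in Section 1.1. We treat truthful reporting only, but cover every prior and every privacy level. Song and Oechtering [11] study the same constraint with a different objective, the worst utility of any possible release.

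Saeidian, Cervia, Oechtering and Skoglund [9, Theorem 6] minimise Hamming distortion under *maximal leakage*, a weaker constraint that averages over outputs. Their mechanism discloses the most likely symbols, discloses one more in part, and suppresses the rest. Our channel follows this pattern, which is also the greedy rule for the fractional knapsack problem [2]. The two optimal values agree, after normalisation, when $n_1\le k\le W$. In general the pointwise constraint introduces the unequal costs $c_s$ and the inequalities (3).

For local information privacy, Jiang et al. [7, 8] derive the prior-dependent randomised response $Q[x,y]=e^{-\varepsilon}p_y+(1-e^{-\varepsilon})\mathbf 1[x=y]$. This matrix meets the upper threshold exactly when $p_m\ge1/(1+e^\varepsilon)$, which is the case $j=m$ of Theorem 3. Our formula also covers rarer symbols. Its proof mixes a mechanism with its own output distribution, an idea present in those papers and in the linear reduction of Ding, Liu and Farokhi [3].

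### 8.2 Anonymity in data publishing

Wieland et al. [13] used linear programming to perturb patient locations while bounding the risk of re-identification. Their objective concerns geographical displacement, which our formulas do not cover.

The deterministic channels of Theorem 4 provide $k$-anonymity in the sense of Sweeney [12]. For integer $k$, the theorem shows that relaxing $k$-anonymity to $(1/k)$-privacy gains fewer than $k$ truthful users in our model.

## 9 Conclusions and further work

For a known population with equally likely identities, we have determined the exact cost of $t$-privacy against arbitrary programs, and how that cost can be shared among configurations. We have also found the optima for two-sided thresholds and for unboundedly many independent runs.

Our results do not cover non-uniform priors on identities, forbidden switches between configurations, or the optimum for a given probabilistic program. In the last case $\mathcal R^*$ remains private, but a channel that exploits the program's own noise may be more usable.

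## Appendix

### Proof of Lemma 1 (Reduction to classes)

With a uniform prior,

$$p(i\mid o)=\frac{\sum_yR[i,y]P[y,o]}{\sum_yL_yP[y,o]}.$$

The identity program shows that the stated inequalities are necessary; a column of load zero satisfies them trivially. Multiplying them by $P[y,o]$ and summing over $y$ shows that they are sufficient.

Averaging within a class changes neither the loads nor the usability. An average of entries of one column obeys any bound that those entries obey. ∎

### Proof of Lemma 2 (Necessary conditions)

We have $L_s\ge n_sd_s$ by definition, and $L_s\ge kd_s$ by admissibility. Hence $L_s\ge c_sd_s$, and summing gives (2).

Let $n(T)<k$ and $s\in T$. The classes in $T$ contribute at most $n(T)L_s/k$ to $L_s$. Therefore

$$\sum_{x\notin T}n_xQ[x,s]\ge\Big(1-\frac{n(T)}k\Big)L_s\ge(k-n(T))\,d_s.$$

Sum over $s\in T$, and use $\sum_{s\in T}Q[x,s]\le1-d_x$ for $x\notin T$. This gives (3). ∎

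### Proof of Lemma 3 (Upper bound)

If $j=m$, the claim follows from $d_s\le1$. Let $j<m$, and put

$$z=d(T_0),\qquad E=\sum_{s\le j}n_s(1-d_s).$$

For $s\le j$ we have $c_s/n_s\le c_j/n_j=k/\nu$. So (2) gives

$$kz\le\rho+\sum_{s\le j}c_s(1-d_s)\le\rho+\frac k\nu E.$$

If $g>0$, inequality (3) for $T_0$ reads $gz\le E$. If $g=0$, this holds trivially. Thus

$$\nu z-E\le\frac{\rho\nu}k,\qquad gz-E\le0. \tag{9}$$

Since the weights and the class sizes are non-increasing,

$$\sum_s\omega_sn_sd_s\le\sum_{s\le j}\omega_sn_s+\big(b\,\omega_{j+1}z-\omega_jE\big).$$

If $b\,\omega_{j+1}\le g\,\omega_j$, the last bracket is at most $\omega_j(gz-E)\le0$, as required.

Otherwise $\omega_j>0$, and $b'=b\,\omega_{j+1}/\omega_j$ satisfies $g<b'\le b\le\nu$. Put $\theta=(b'-g)/(\nu-g)\in(0,1]$. By (9) and (5),

$$b'z-E=\theta(\nu z-E)+(1-\theta)(gz-E)\le\theta\,\frac{\rho\nu}k=(b'-g)h.$$

Multiplying by $\omega_j$ completes the proof. ∎

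### Proof of Lemma 4 (Well-formedness)

The case $j=m$ is immediate, so let $j<m$.

We first show that $h\le1$, for which we may assume $b>g$. If $g=0$, then $h=\rho/k<1$. If $g>0$, then $W=k-g$. Since $\delta_j=k-\nu$, equation (4) gives $\rho\le W-\delta_j=\nu-g$. Hence $h\le\nu/k\le1$.

Next, $0\le v_x\le h$ for every $x$. For $x=j$ this holds because $h>0$ implies $g<b\le n_j$. For $x>j+1$ it holds because $W>b$ and $b\le\min(k,W)=k-g\le W$. So all entries of $Q^*$ are non-negative.

The definition of $v$ gives

$$\sum_{x>j}n_xv_x=(k-g)h.$$

This includes the case $m=j+1$, where $b=W=k-g$. We claim that

$$F=W-(k-g)h=\sum_{x>j}n_x(1-v_x). \tag{10}$$

If $b\le g$, then $h=0$, and $F=W$ by (4). If $b>g$, we use $\delta_j/n_j=k/\nu-1$ and $\rho=kh-kgh/\nu$ to get

$$F=W-\rho-\Big(\frac k\nu-1\Big)gh=W-(k-g)h.$$

Rows $x\le j$ sum to 1, and so do the pool rows when $F>0$. When $F=0$, equation (10) forces $v_x=1$ throughout the pool, so these rows again sum to 1.

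By (10), the pool contributes exactly $f_s$ to the load of each $s\le j$. As $d_s=1-v_s$ for these $s$, we obtain

$$L_s=c_sd_s\quad(s\le j),\qquad L_{j+1}=gh+(k-g)h=kh, \tag{11}$$

except that $L_1$ is larger by $\rho$ when $b\le g$. Finally $c_{j+1}d_{j+1}=kh$, and all other columns vanish. ∎

### Proof of Lemma 5 ($t$-privacy)

If $j=m$, every non-zero column has load at least $k$. Let $j<m$, and use (11).

Column $j+1$ has load $kh$ and entries at most $h$. A column $s\le j$ with $v_s=0$ has load at least $c_s\ge k$ and entries at most 1.

The only other non-zero column is column $j$, in the case $v_j>0$. Then $g>0$ and $h>0$, so $k-g=W$ and $b>g$. Every pool row has $v_x=h$, and $F=W(1-h)$. Each pool entry of column $j$ is therefore at most

$$\frac{f_j}W=\frac{\delta_jd_j}W\le d_j,$$

by (4). So the largest entry of the column is $d_j$, and its load is $c_jd_j\ge kd_j$. ∎

### Proof of Theorem 1 (Optimal enforcement)

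Lemmas 1, 4 and 5 show that $\mathcal R^*$ is a universally $t$-private channel. If $j=m$, its usability is $N$, which agrees with (7). Otherwise its usability is

$$\sum_{s\le j}n_s(1-v_s)+bh=N-W-gh+bh.$$

By Lemma 1, every universally $t$-private channel has the usability of some admissible matrix. Lemma 3 with $\omega_1=\dots=\omega_m=1$ bounds this by (7).

A constant number of passes through the sorted class sizes computes (4), (5), $v$ and $f$. ∎

### Proof of Corollary 1 (Deterministic programs)

Let $o(i)$ be the output of $\mathcal P$ on $\sigma(i)$. Regard $O$ as the set of configurations, with $o(i)$ the configuration of user $i$.

If $\mathcal R\otimes\mathcal P$ is $t$-private, it is universally $t$-private for this new instance, by Lemma 1. Moreover $R[i,\sigma(i)]\le(RP)[i,o(i)]$. Theorem 1 now gives the upper bound.

Conversely, let user $i$ draw $o$ from the optimal channel of the new instance. This channel produces only outputs that belong to some user. If $o=o(i)$, the user reports $\sigma(i)$. Otherwise the user reports a fixed configuration that $\mathcal P$ maps to $o$. The cascade with $\mathcal P$ is then the optimal channel of the new instance, and the two usabilities are equal. ∎

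### Proof of Theorem 2 (Attainable profiles)

Necessity follows from Lemma 2, because (2) and (3) remain true when coordinates of $d$ decrease.

For sufficiency, let $d$ satisfy the stated conditions. We use the max-flow min-cut theorem [4]: in a finite network with non-negative real capacities, the maximum value of a flow equals the minimum capacity of a cut. Its application to supplies and demands follows Gale [5].

*Step 1: a flow problem.* Take a supply node for each $x\in[m]$ and a demand node for each $y\in[m]$ with $n_y<k$. The arcs are:

- from the source to supply node $x$, with capacity $n_x(1-d_x)$;
- from supply node $x$ to demand node $y\ne x$, with capacity $n_xd_y$;
- from demand node $y$ to the sink, with capacity $\delta_yd_y$.

We will show that some flow saturates all arcs into the sink. Among the cuts whose demand nodes on the sink side form a given set $Y$, the least capacity is

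$$\sum_{y\notin Y}\delta_yd_y+\sum_xn_x\min\{1-d_x,\ d(Y\setminus\{x\})\}.$$

We need the second sum to be at least $\sum_{y\in Y}\delta_yd_y$. Add $\sum_{y\in Y}n_yd_y$ to both sides, and write $z=d(Y)$. The requirement becomes

$$kz\le n(Y)\min\{1,z\}+\sum_{x\notin Y}n_x\min\{1-d_x,z\}. \tag{12}$$

This is trivial for $z=0$. For $z\ge1$ it reads $kz+\sum_{x\notin Y}n_xd_x\le N$, which follows from (2).

*Step 2: a failure of (12) gives a failure of (3).* Suppose (12) fails, so that $0<z<1$. Put

$$T=Y\cup\{x:1-d_x>z\},\qquad \overline T=[m]\setminus T,\qquad E=\sum_{x\in\overline T}n_x(1-d_x).$$

The failure says that $E<(k-n(T))z$. Hence $n(T)<k$, and

$$E<(k-n(T))\,d(T). \tag{13}$$

So $T$ violates (3). We obtain a contradiction by showing that $T\in\mathcal T$.

Every class in $T$ has cost $k$. By (2) and (13),

$$0\le\sum_{x\in\overline T}\delta_xd_x\le n(T)+E-k\,d(T)<n(T)\,(1-d(T)).$$

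In particular $d(T)<1$. Every $x\in\overline T$ has $d_x\ge1-z\ge1-d(T)$. Dividing by $1-d(T)$ therefore gives

$$\delta(\overline T)<n(T)<k. \tag{14}$$

*Step 3: $T$ belongs to $\mathcal T$.* The set $T$ is non-empty, so some class is smaller than $k$, and $j<m$. By (14),

$$c([m])-k|T|=c(\overline T)=N-n(T)+\delta(\overline T)\in(N-k,N].$$

Also $c([m])-k|T_0|=N-\rho\in(N-k,N]$. These two numbers differ by a multiple of $k$, so $|T|=|T_0|$.

By (14), any two distinct classes in $T$ have total size less than $k$. Any two distinct classes $y,y'\in\overline T$ have total size greater than $k$, because

$$2k-n_y-n_{y'}\le\delta(\overline T)<k.$$

If $|T\setminus T_0|\ge2$, then $T$ contains two indices at most $j$, and $\overline T$ contains two indices greater than $j$. The first pair has total size at least that of the second, which is impossible.

So either $T=T_0$, or $T=(T_0\setminus\{x\})\cup\{y\}$ with $y\le j<x$. In the second case, suppose that $x>j+1$ and $y<j$. Then $y,j+1\in T$ and $j,x\in\overline T$, while $n_y+n_{j+1}\ge n_j+n_x$. This is again impossible.

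Hence $T\in\mathcal T$, and (13) contradicts the hypothesis. So (12) holds for every $Y$, and a saturating flow $\varphi$ exists.

*Step 4: building the matrix.* Set $V[y,y]=d_y$ for $y\in[m]$. Set $V[x,y]=\varphi(x,y)/n_x$ on the middle arcs of the network, and let all other entries be zero. Then each row sums to at most 1, and for $y\in[m]$,

$$V[x,y]\le d_y,\qquad\sum_xn_xV[x,y]=c_yd_y\ge kd_y.$$

If $d([m])\ge1$, increase entries in the columns of $[m]$ until each row sums to 1, keeping every entry of column $y$ at most $d_y$. Loads do not decrease, so the result is admissible and has profile $d$.

If $d([m])<1$, instead give every class the same row, namely any distribution $q$ with $q_s\ge d_s$ for all $s\in[m]$. This matrix is admissible because $N\ge k$.

Finally, every $T\in\mathcal T$ has $n(T)\ge W$. So if $W\ge k$, no inequality (3) is imposed. ∎

### Proof of Corollary 2 (Equal treatment)

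Averaging within classes does not lower the smallest probability of a truthful report. We may thus apply Theorem 2 to the constant vector $u$.

Inequality (2) gives $u\le N/c([m])$. For $T\in\mathcal T$ with $w=n(T)<k$, inequality (3) reads

$$(m-j)\,u\,\frac{k-w}{N-w}\le1-u.$$

Since $k\le N$, the fraction is non-increasing in $w$. The strongest condition therefore comes from $T_0$, where $w=W$, and it gives the second term of the minimum. If $W\ge k$, there is no such condition and that term equals 1. ∎

### Proof of Theorem 3 (Two-sided enforcement)

The hypotheses give $\alpha>0$ and $0<k\le N$. By Lemma 1, we must optimise over row-stochastic $Q$ with $\tau L_y\le Q[x,y]\le tL_y$. Write

$$Q[x,y]=\tau L_y+\alpha\,Q'[x,y]. \tag{15}$$

Since $\tau N+\alpha=1$, the matrix $Q'$ has row sums 1 and the same loads as $Q$. The lower threshold is equivalent to $Q'\ge0$, and the upper one to $kQ'[x,y]\le L_y$. Conversely, any admissible $Q'$ with loads $L$ yields a feasible $Q$ through (15). So we may optimise over admissible $Q'$.

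Let $d$ be the profile of $Q'$. Using $\sum_yL_y=N$ and then $L_s\ge c_sd_s$, the usability of $Q$ is

$$\tau n_1N-\tau\sum_{y\in S}(n_1-n_y)L_y+\alpha\sum_{s\in[m]}n_sd_s\ \le\ \tau n_1N+\sum_{s\in[m]}\omega_sn_sd_s. \tag{16}$$

Both $n_1-n_s$ and $c_s/n_s$ are non-negative and non-decreasing in $s$, so $\omega$ is non-increasing. Lemma 3 now gives the upper bound (8).

Equality holds in (16) if three conditions are met: unused configurations have load zero, $L_s=c_sd_s$ for $2\le s\le m$, and $d_s=0$ whenever $\omega_s=0$. There are two cases.

- *The last term of (8) is positive.* Then $b>g$ and $\omega_{j+1}>0$. Take $Q'=Q^*$. The three conditions hold by (6) and Lemma 4. Moreover
$$\sum_s\omega_sn_sd_s=\sum_{s\le j}\omega_sn_s-gh\,\omega_j+bh\,\omega_{j+1},$$
so (8) is attained.

- *The last term of (8) is zero.* Let $r$ be the largest index at most $j$ with $\omega_r>0$. It exists because $\omega_1=\alpha$. Make classes $1,\dots,r$ truthful. The other classes have total size $W_r\ge\sum_{s\le r}\delta_s$, since $\sum_{s\le r}c_s\le N$. If $r<m$, let each of them report $s\in\{2,\dots,r\}$ with probability $\delta_s/W_r$, and configuration 1 otherwise. Then $L_1\ge c_1$, $L_s=c_s$ for $2\le s\le r$, and all other loads vanish. Every non-zero load is at least $k$, so this $Q'$ is admissible. It meets the three conditions and attains (8).

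In both cases $Q'$ and its loads are specified with $O(m)$ operations. ∎

### Proof of Corollary 3

With $n_s=p_s$, the load $L_y$ is $\Pr(Y=y)$ and the usability is $\Pr(Y=X)$. The two privacy notions become $Q[x,y]\le tL_y$ and $\tau L_y\le Q[x,y]\le tL_y$. These are the matrix problems solved in the proofs of Theorems 1 and 3, where integrality was not used. ∎

### Proof of Theorem 4 (Repeated runs)

Partition the users into groups with identical rows. We claim that $\mathcal R$ is $t$-private under repetition if and only if every group has at least $\kappa$ members.

Users in one group always have equal posteriors, so the condition is sufficient. For necessity, fix a user $i$ in a group $G$. Take a neighbourhood of row $i$ whose closure contains no different row. Let $A_\ell$ be the event that the empirical distribution of the $\ell$ reports lies in this neighbourhood. Summing the privacy inequalities over $A_\ell$ gives

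$$\Pr(A_\ell\mid i)\le t\sum_{i'}\Pr(A_\ell\mid i').$$

By the law of large numbers, letting $\ell\to\infty$ yields $1\le t|G|$. Hence $|G|\ge\kappa$.

*Upper bound.* Let each group always report a configuration that is most frequent among its members. Usability does not decrease. The resulting deterministic channel reports a set $Z\subseteq[m]$ of $r$ configurations, each for at least $\kappa$ users. So $r\le\min(m,\lfloor N/\kappa\rfloor)$.

The number of truthful users is at most $n(Z)\le\sum_{s\le r}n_s$. The number of users who switch is at least

$$\sum_{s\in Z}(\kappa-n_s)_+\ge\sum_{s\le r}(\kappa-n_s)_+.$$

This proves the upper bound.

*Construction.* Fix $r$ in the stated range, and put

$$\Delta=\sum_{s\le r}(\kappa-n_s)_+,\qquad W_r=\sum_{s>r}n_s.$$

Use the $W_r$ users outside the first $r$ classes to bring those classes up to size $\kappa$. Send any who are left over to configuration 1. If $W_r<\Delta$, take the missing $\Delta-W_r$ users from the surplus of those among the first $r$ classes that are larger than $\kappa$. There are enough of them, because

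$$\sum_{s\le r}(n_s-\kappa)_+=N-W_r-r\kappa+\Delta\ge\Delta-W_r.$$

Every reported configuration now has at least $\kappa$ users, and exactly $\max(W_r,\Delta)$ users switch. This proves the formula for $\mathbb U^\infty$.

*Comparison.* Taking $\ell=1$ and applying Lemma 1 gives $\mathbb U^\infty\le\mathbb U^*$. Let $k$ be an integer. The choice $r=j$ is allowed, and by (4) it gives $\mathbb U^\infty\ge N-W$. If $b\le g$, the gap is therefore zero. Otherwise $g<b\le\nu$, and $\rho$ and $b$ are integers smaller than $k$. Hence

$$\mathbb U^*-\mathbb U^\infty\le\frac\rho k\cdot\frac{\nu(b-g)}{\nu-g}\le\frac{\rho\,b}k\le\frac{(k-1)^2}k.$$

For $k\ge2$, take $k+1$ classes of size $k-1$. Then $r\le k-1$, so $\mathbb U^\infty=(k-1)^2$, while (7) gives $\mathbb U^*=(k+1)(k-1)^2/k$. The upper bound is attained. ∎
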